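\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ns}{\mathsf{N}}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Trade-off Between Stochastic Gradients and Hessians for Gradient-Dominated Functions of Any Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many stochastic gradients are needed to minimize a gradient-dominated function with exponent $\alpha\in[1,2]$ to accuracy $\epsilon$, when $N_H$ stochastic Hessians are available and every query uses a fresh sample. The result covers every budget $N_H\ge0$ and every real smoothness order $s\ge1$, where $s=2$ corresponds to a Lipschitz Hessian. For $\alpha\le\max\{1+1/s,4/3\}$ the answer is
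$\Theta(\epsilon^{-2/\alpha}+\min\{\epsilon^{1-(3+1/s)/\alpha},\epsilon^{2-6/\alpha}/N_H\})$, and for larger $\alpha$ it is $\Theta(1/\epsilon)$. The upper and lower bounds agree without logarithmic factors. The known guarantee for Stochastic Cubic Regularized Newton (SCRN) lies at the end of this trade-off where Hessians do not yet save any gradients. For $\alpha\le3/2$ we attain the rest of the curve under the assumptions of that guarantee and with the same number of iterations, which we prove optimal for $\alpha<3/2$. The lower bound for the trade-off uses a new chain construction that remains hard under additive Gaussian noise.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}F(x):=\E_\xi[f(x,\xi)],
\end{equation}
where $F$ may be non-convex and is observed only through gradients and Hessians of the random loss $f(\cdot,\xi)$. Global minimization is tractable when $F$ is gradient dominated, meaning that $F(x)-\min F\le\tau\|\nabla F(x)\|^\alpha$ for some $\alpha\in[1,2]$.

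When the gradient is Lipschitz, stochastic gradient descent (SGD) reaches accuracy $\epsilon$ with $\Oc(\epsilon^{1-4/\alpha})$ samples \cite{fontaine,pager}, and no first-order method does better \cite{mkt}. Masiha et al.\ \cite[Theorem 1]{scrn} assumed a Lipschitz Hessian and analyzed SCRN. For $\alpha<3/2$, their bound is
\begin{equation}\label{scrnrate}
\Oc(\epsilon^{1-7/(2\alpha)})\text{ gradients},\qquad \Oc(\epsilon^{1-5/(2\alpha)}\log 2d)\text{ Hessians},\qquad \Oc(\epsilon^{1-3/(2\alpha)})\text{ iterations}.
\end{equation}
Two things change between these results: the objective is smoother, and the oracle is richer. A Hessian is also usually more expensive than a gradient, so the two should be counted separately. This leads to the following question. Given the smoothness of $F$ and a budget of stochastic Hessians, how many stochastic gradients are needed?

We answer it for all $\alpha$, all smoothness orders $s\ge1$ and all budgets (Table \ref{table}). Put $\alpha_s:=\max\{1+1/s,4/3\}$.
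\begin{itemize}
\item For $\alpha<1+1/s$, Hessians save nothing until $N_H$ reaches $\epsilon^{1-(3-1/s)/\alpha}$. Beyond that point the optimal number $N_g$ of gradients obeys $N_gN_H=\Theta(\epsilon^{2-6/\alpha})$, until it reaches its floor $\epsilon^{-2/\alpha}$. For $\alpha\ge1+1/s$, Hessians never improve the rate.
\item At $\alpha_s$ the complexity drops from $\epsilon^{-2/\alpha}$ to $\epsilon^{-1}$. More smoothness lowers this threshold up to $s=3$, after which it stays at $4/3$.
\item Under the assumptions of \cite[Theorem 1]{scrn}, we attain the whole curve from \eqref{scrnrate} to $\Oc(\epsilon^{-2/\alpha})$ gradients without increasing the number of iterations. That number is optimal for $\alpha<3/2$.
\item All lower bounds hold in the model \eqref{problem}, where the stochastic gradient and Hessian are derivatives of one loss. They apply to all randomized algorithms.
\end{itemize}

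\begin{table}[h]
\caption{Queries needed for accuracy $\epsilon$. The SCRN bounds are for a Lipschitz Hessian ($s=2$). The last three rows hold for every $s\ge1$.}\label{table}
\centering\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}\hline
&$\alpha$&Gradients&Hessians\\\hline
SCRN \cite{scrn}&$[1,\frac32)$&$\Oc(\epsilon^{1-7/(2\alpha)})$&$\tilde\Oc(\epsilon^{1-5/(2\alpha)})$\\
SCRN \cite{scrn}&$[\frac32,2]$&$\tilde\Oc(\epsilon^{-2/\alpha})$&$\tilde\Oc(\epsilon^{-1/\alpha})$\\\hline
Theorem \ref{th1}&$[1,1+\frac1s)$&$\Theta(\epsilon^{-2/\alpha}+\min\{\epsilon^{1-(3+1/s)/\alpha},\epsilon^{2-6/\alpha}/N_H\})$&any $N_H\ge0$\\
Theorem \ref{th1}&$[1+\frac1s,\alpha_s]$&$\Theta(\epsilon^{-2/\alpha})$&any $N_H\ge0$\\
Theorem \ref{th2}&$(\alpha_s,2]$&$\Theta(\epsilon^{-1})$&any $N_H\ge0$\\\hline
\end{tabular}
\end{table}

\subsection{Related work}
\textbf{Stochastic methods under gradient dominance:} Tan et al.\ \cite{tan} matched the sample complexity of SCRN with a homogenized method. For policy optimization ($\alpha=1$), Fatkhullin et al.\ \cite{harpg} obtained $\tilde\Oc(\epsilon^{-5/2})$ without Hessians and $\tilde\Oc(\epsilon^{-2})$ with them. Up to logarithms, these are the two ends of our curve for $(\alpha,s)=(1,2)$. The rate $\epsilon^{-2/\alpha}$ is also attained with gradients alone if one sample may be evaluated at two points \cite{pager,local}. That is a different oracle (Remark \ref{reuse}).

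\textbf{Lower bounds:} Masiha et al.\ \cite{local} proved $\Omega(\epsilon^{-2/\alpha})$ for first-order methods on locally smooth functions, by a two-point test that we adapt. Masiha, Kiyavash and Thiran \cite{mkt} proved the lower bound of Theorem \ref{th1} for $s=1$ and $N_H=0$, including the dependence on the problem constants. Their work, and that of Arjevani et al.\ \cite{second} on stationary points, rests on zero-chains \cite{carmon,yue} with Bernoulli noise \cite{arjevani}. We keep the chain and its random rotation, and replace the mechanism that hides each link. Trade-offs between exact gradients and Hessians for finding stationary points are studied in \cite{adil,wu}.

\textbf{Gradient transport and \L ojasiewicz exponents:} The ingredients of our algorithm are known. Updating a gradient estimate by Hessian--vector products comes from \cite{shen,second}. Updating it by extrapolated gradients appears in \cite{cutkosky} for $s=2$ and in \cite{he} for higher orders, where the exponent $3+1/s$ was obtained for stationary points. The metric median is from \cite{ny,hsu}. Rebjock and Boumal \cite[Remark 2.21]{rb} observed that, with a Lipschitz Hessian, an exponent $\alpha>3/2$ locally improves to $2$. Lemma \ref{rigid} makes this uniform over the function class and extends it to every $s$.

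\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A star marks a minimum value, and $D(x):=F(x)-F^*$. The positive constants $c,C$ may change between occurrences. They, and the constants in $\Oc,\Omega,\Theta$, depend only on $s,\alpha,L,\tau,\Delta,\sigma_1,\sigma_2$, and never on $d$, $\epsilon$ or the budgets. The symbol $\tilde\Oc$ also hides logarithms, and $1/0=\infty$.

\section{Setup}
Throughout, $F$ is twice continuously differentiable and attains its minimum. The parameters $L,\tau,\Delta,\sigma_1,\sigma_2$ are positive and known.

\begin{assumption}[Gradient dominance]\label{dom}
The initial point $x_0=0$ satisfies $D(x_0)\le\Delta$, and $D(x)\le\tau\|\nabla F(x)\|^\alpha$ whenever $D(x)\le2\Delta$.
\end{assumption}
This is weaker than the global condition of \cite{scrn}. Localization is needed: for $\alpha<2$, global dominance and a Lipschitz gradient force $F$ to be constant \cite[Theorem 2.1]{mkt}. We do not assume that the iterates stay in the sublevel set.

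\begin{assumption}[Noise]\label{noise}
The loss $f(\cdot,\xi)$ is twice differentiable. At every $x$, its gradient and Hessian are unbiased for those of $F$, with $\E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma_1^2$ and $\E\|\nabla^2f(x,\xi)-\nabla^2F(x)\|^2\le\sigma_2^2$.
\end{assumption}

\begin{assumption}[Smoothness of order $s\ge1$]\label{smooth}
Let $p=\lceil s\rceil$ and $\nu=s+1-p\in(0,1]$. The derivatives $\nabla^jF$ with $1\le j<p$ are $L$-Lipschitz, and $\|\nabla^pF(x)-\nabla^pF(y)\|\le L\|x-y\|^\nu$.
\end{assumption}

\begin{definition}[Gradient complexity]
A query specifies a point $x$ and receives either $\nabla f(x,\xi)$ or $\nabla^2f(x,\xi)$, as requested, for a fresh $\xi$. Let $\Ns(\epsilon,N_H)$ be the least $N_g$ with the following property. In every dimension, some randomized algorithm making at most $N_g$ gradient queries and $N_H$ Hessian queries outputs $\hat x$ with $\E D(\hat x)\le\epsilon$ on every problem satisfying Assumptions \ref{dom}--\ref{smooth}.
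\end{definition}

Algorithm \ref{alg} is a trust-region method. It estimates the gradient afresh every $S$ steps and transports the estimate in between. The change $\nabla F(x+\delta)-\nabla F(x)$ over one step is estimated by either
\begin{align}
&\textstyle\sum_{i=0}^{p-1}\big(l_i(1/S)-l_i(0)\big)\nabla f(x+iS\delta,\xi_i),\quad\text{or}\tag{G}\label{G}\\
&\nabla^2f(x+U\delta,\xi)\,\delta,\qquad U\sim\mathrm{Unif}[0,1].\tag{H}\label{H}
\end{align}
Here $l_0,\dots,l_{p-1}$ are the Lagrange basis polynomials for the nodes $0,\dots,p-1$. The \emph{median} of $2r-1$ points in a normed space is one of these points, chosen to minimize the radius of a closed ball that is centered at it and contains $r$ of the points.

Let $K$ be the least positive integer with $2^{-K}\Delta\le\epsilon/2$. Stage $k$ takes $n_k$ steps and uses
\[
\epsilon_k=2^{-k}\Delta,\qquad\gamma_k=(\epsilon_k/\tau)^{1/\alpha},\qquad\ell_k=4\epsilon_k/\gamma_k,\qquad\eta_k=\ell_k/n_k,\qquad r_k=K-k+2.
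\]
There are three variants. In each, $c$ is small enough, $C$ is large enough, and $\lambda>0$ is a free parameter.
\begin{center}\small\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Variant&Rule&$n_k$&$S_k$&$b_k$&$B_t$\\\hline
(a)&\eqref{G}&$\lceil\ell_k/(c\gamma_k)\rceil$&$\lceil c\gamma_k^{1/s}/\eta_k\rceil$&$\lceil C/(S_k\gamma_k^2)\rceil$&$0$\\
(b)&\eqref{H}&$\lceil\ell_k/(c\gamma_k)\rceil$&$\lceil\lambda/\eta_k\rceil$&$\lceil CS_k\eta_k^2/\gamma_k^2\rceil$&$0$\\
(c)&\eqref{H}&$\lceil\ell_k/(c\sqrt{\gamma_k})\rceil$&$\lceil\lambda/\eta_k\rceil$&$\lceil CS_k\eta_k^2/\gamma_k^2\rceil$&sampled\\\hline
\end{tabular}
\end{center}
In variant (c), $B_t$ is the median of $2r_k-1$ independent averages, each of $\lceil C\log(2d)/\gamma_k\rceil$ stochastic Hessians at $x_t$.

\begin{algorithm}[h]
\caption{Stochastic trust region with gradient transport}\label{alg}
\begin{algorithmic}[1]
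\State $t\gets0$
\For{$k=1,\dots,K$ and, within stage $k$, $i=0,\dots,n_k-1$}
\For{$j=1,\dots,2r_k-1$, with independent samples}
\If{$S_k$ divides $i$}
\State $v^j\gets$ average of $\lceil C\gamma_k^{-2}\rceil$ stochastic gradients at $x_t$
\Else
\State $v^j\gets v^j+{}$average of $b_k$ samples of the rule, with $(x,\delta,S)=(x_{t-1},\delta_{t-1},S_k)$
\EndIf
\EndFor
\State $v_t\gets$ median of $v^1,\dots,v^{2r_k-1}$
\State $\delta_t\gets$ a minimizer of $\langle v_t,\delta\rangle+\frac12\langle\delta,B_t\delta\rangle$ over $\|\delta\|\le\eta_k$
\State $x_{t+1}\gets x_t+\delta_t$, \ $t\gets t+1$
\EndFor
\State\Return $\hat x=x_t$
\end{algorithmic}
\end{algorithm}

\section{Optimal complexity under gradient dominance property}
All three variants are analyzed through one recursion. Proofs are in the appendix.

\begin{lemma}\label{rec}
For a step $t$ of stage $k$, let $E_t:=\sup_{\|\delta\|\le\eta_k}\|\nabla F(x_t+\delta)-v_t-B_t\delta\|$. Then
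\[
D(x_{t+1})\le D(x_t)-\tfrac12\eta_k\|\nabla F(x_{t+1})\|+\tfrac32\eta_kE_t.
\]
\end{lemma}

Our upper bounds hold for every $\tau$. The lower bounds require $\tau\ge\tau_0$, for a constant $\tau_0$ depending only on $s,\alpha,L,\Delta,\sigma_1,\sigma_2$. Some such condition is unavoidable. For $\alpha<2$, a nonconstant $F$ has a point with $D=2\Delta$ by \cite[Theorem 2.1]{mkt}, and $\|\nabla F\|^2\le2LD$ then forces $2\Delta\le\tau(4L\Delta)^{\alpha/2}$.

\subsection{Gradient dominance property with $\alpha\in[1,\alpha_s]$}\label{sec1}
\begin{theorem}\label{th1}
Let $s\ge1$, $1\le\alpha\le\alpha_s$ and $\tau\ge\tau_0$. For all sufficiently small $\epsilon$, uniformly over integers $N_H\ge0$,
\[
\Ns(\epsilon,N_H)=\Theta\left(\epsilon^{-2/\alpha}+\min\left\{\epsilon^{1-(3+1/s)/\alpha},\ \frac{\epsilon^{2-6/\alpha}}{N_H}\right\}\right).
\]
The upper bound is attained by variant (a) or (b), which need only gradients and Hessian--vector products. The lower bound allows full Hessian matrices.
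\end{theorem}

\begin{remark}
For $\alpha<1+1/s$, reaching $\Oc(\epsilon^{-2/\alpha})$ gradients takes $\Theta(\epsilon^{2-4/\alpha})$ Hessians. As an example, let $s=2$ and $\alpha=4/3$. SCRN uses $\epsilon^{-13/8}$ gradients and about $\epsilon^{-7/8}$ Hessians. The same number of gradients suffices with no Hessians, while $\epsilon^{-1}$ Hessians bring it down to the optimal $\epsilon^{-3/2}$.
\end{remark}

\begin{remark}
Assumption \ref{noise} makes the gradient noise Lipschitz in mean square. This excludes the usual chain oracles, whose noise has constant size and changes direction over each short link. In our instance, each link opens only when a hidden unit vector, its key, is entered in a block of variables shared by all links. Only one key is exposed at a time, and it must be learned through Gaussian noise that does not depend on the instance.
\end{remark}

\begin{remark}\label{reuse}
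The methods of \cite{pager,local} and \cite[Theorem 3]{scrn} evaluate one sample at two points, so Theorem \ref{th1} does not apply to them. Our chain instance does have mean-square Lipschitz stochastic gradients. Hence that condition alone, without sample reuse, does not give their rates.
\end{remark}

\subsection{Gradient dominance property with $\alpha\in(\alpha_s,2]$}\label{sec2}
\begin{lemma}\label{rigid}
Suppose Assumptions \ref{dom} and \ref{smooth} hold with $\alpha>\alpha_s$. Then Assumption \ref{dom} also holds with exponent $2$ and a constant $\tau'$ that depends only on $s,\alpha,L,\tau,\Delta$.
\end{lemma}

\begin{theorem}\label{th2}
Let $\alpha_s<\alpha\le2$ and $\tau\ge\tau_0$. For all sufficiently small $\epsilon$, uniformly over $N_H\ge0$, we have $\Ns(\epsilon,N_H)=\Theta(1/\epsilon)$.
\end{theorem}

By Theorem \ref{th1}, the threshold $\alpha_s$ in Lemma \ref{rigid} cannot be lowered for any $s$.

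\subsection{Further improvements}\label{sec3}
Assumption \ref{smooth} includes a Lipschitz gradient, which \cite[Theorem 1]{scrn} does not require. Variant (c) removes it and also takes fewer steps. A \emph{round} is a batch of queries chosen before any of their answers is seen. Each iteration of Algorithm \ref{alg} is one round.

\begin{theorem}\label{th3}
(i) Let $\alpha\in[1,3/2]$, let Assumptions \ref{dom} and \ref{noise} hold, and let $\nabla^2F$ be $L$-Lipschitz. For every $N_H\ge C\epsilon^{1-5/(2\alpha)}\log(2d)$, variant (c) with a suitable $\lambda$ achieves $\E D(\hat x)\le\epsilon$ with at most $N_H$ Hessians and
\[
\Oc\big(\epsilon^{-2/\alpha}+\epsilon^{2-6/\alpha}/N_H\big)
\]
gradients. It takes $\Oc(\epsilon^{1-3/(2\alpha)})$ iterations if $\alpha<3/2$, and $\Oc(\log(1/\epsilon))$ if $\alpha=3/2$.

(ii) Let $\alpha<1+1/s$ and $\tau\ge\tau_0$. Any algorithm that achieves accuracy $\epsilon$ under Assumptions \ref{dom}--\ref{smooth}, with finite budgets independent of $d$, needs $\Omega(\epsilon^{1-(1+1/s)/\alpha})$ rounds.
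\end{theorem}

\begin{remark}
For $s=2$ and $N$ queries, our hard instances have dimension $\Oc(\epsilon^{-1}\log(N/\epsilon))$. The lower bounds therefore also apply to budgets containing a factor $\log(2d)$. So part (i) is optimal in gradients and, for $\alpha<3/2$, simultaneously in iterations. It needs two moments of the Hessian noise, where \cite{scrn} needs $2\alpha$.
\end{remark}

\begin{remark}\label{hp}
Adding $\lceil\log_4(1/\varrho)\rceil$ to every $r_k$ gives $D(\hat x)\le\epsilon$ with probability $1-\varrho$. This multiplies the query counts by $\Oc(\log(2/\varrho))$ and needs no tail assumption.
\end{remark}

\section{Conclusion}
We found the dependence on $\epsilon$ and on the Hessian budget of the gradient complexity of gradient-dominated optimization, at every order of smoothness. Stochastic Hessians improve the rate exactly when $\alpha<1+1/s$. We did not determine the optimal dependence on $\tau,L,\sigma_1,\sigma_2$. Two of our lower bounds use a dimension that grows with the number of queries, and the rates in a fixed dimension may be smaller.

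\appendix
\section{Appendix}
\subsection{Proofs of Section \ref{sec1}: upper bound}
We prove the recursion, then bound the error $E_t$, and finally count queries.

\begin{proof}[Proof of Lemma \ref{rec}]
Drop the indices. The optimality conditions of the trust-region problem give $\mu\ge0$ with $v+B\delta=-\mu\delta$, $B+\mu I\succeq0$ and $\mu\|\delta\|=\mu\eta$. Hence $\|\nabla F(x+\delta)\|\le\mu\eta+E$, and
\[
\langle v,\delta\rangle+\tfrac12\langle\delta,B\delta\rangle=-\tfrac12\langle\delta,(B+\mu I)\delta\rangle-\tfrac\mu2\|\delta\|^2\le-\tfrac\mu2\eta^2.
\]
Integrating $\nabla F$ along the step gives $F(x+\delta)-F(x)\le-\frac\mu2\eta^2+\eta E$. Now substitute $\mu\eta\ge\|\nabla F(x+\delta)\|-E$.
\end{proof}

\begin{lemma}\label{median}
Let $Y,Y_1,\dots,Y_{2r-1}$ be random elements of a normed space such that $\E\prod_{j\in\mathcal I}\|Y_j-Y\|^2\le\varsigma^{2r}$ for every index set $\mathcal I$ of size $r$. Then the median $\hat Y$ of the $Y_j$ satisfies $\E(\|\hat Y-Y\|-12\varsigma)_+\le12\varsigma4^{-r}$.
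\end{lemma}
\begin{proof}
Suppose $r$ of the points are within distance $u$ of $Y$. Then the ball defining $\hat Y$ has radius at most $2u$ and contains one of them, so $\|\hat Y-Y\|\le3u$. Otherwise $r$ points are farther than $u$ from $Y$. Markov's inequality and a union bound over at most $4^r$ sets give $\Pp(\|\hat Y-Y\|>3u)\le(2\varsigma/u)^{2r}$. Finally, $3\int_{4\varsigma}^\infty(2\varsigma/u)^{2r}du\le12\varsigma4^{-r}$.
\end{proof}

\begin{lemma}\label{correct}
Let Assumptions \ref{dom} and \ref{noise} hold. Variants (a) and (b) under Assumption \ref{smooth}, and variant (c) under an $L$-Lipschitz Hessian, satisfy $\E D(\hat x)\le\epsilon$.
\end{lemma}
\begin{proof}
Fix a stage, drop the index $k$, and put $\varsigma=\gamma/200$. Since $\gamma\le(\Delta/\tau)^{1/\alpha}$, we have $\eta\le1$ for small $c$.

\emph{Transport.} Rule \eqref{H} is unbiased. The Hessian of $F$ varies by at most $2L$ along a step, so the variance of \eqref{H} is $\Oc(\eta^2)$.

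The coefficients of \eqref{G} are $\Oc(1/S)$, so its variance is $\Oc(S^{-2})$. For its bias, write $\nabla F(x+uS\delta)=P(u)+\rho(u)$, where $P$ is the Taylor polynomial of degree $p-1$ and $\|\rho(u)\|\le L(uS\eta)^s$ for $u\ge0$. The rule is exact on $P$. Its bias is therefore
\[
\textstyle\sum_i(l_i(1/S)-l_i(0))\rho(i)-\rho(1/S)=\Oc((S\eta)^s/S).
\]
In variant (a), $S\eta\le c\gamma^{1/s}+c\gamma$. So the bias accumulated over $S$ steps has norm at most $\varsigma$ for small $c$.

\emph{Model error.} We can thus write $v^j=\nabla F(x_t)+e_t+Z_t^j$. The accumulated bias $e_t$ has norm at most $\varsigma$ and does not depend on $j$. The process $Z^j$ is a martingale started at the last reset. Given the past, its increments are independent across $j$. Their conditional variances are bounded by deterministic numbers $\varsigma_i^2$, and the batch sizes make these sum to at most $\varsigma^2$ over a period. Consequently
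\[
\textstyle\prod_{j\in\mathcal I}\big(\|Z^j_t\|^2+\sum_{i>t}\varsigma_i^2\big)
\]
is a supermartingale over the period, with value at most $\varsigma^{2|\mathcal I|}$ before the reset. So Lemma \ref{median} applies to $v_t$ with $Y=\nabla F(x_t)+e_t$.

In variants (a) and (b), $\|\nabla F(x_t+\delta)-\nabla F(x_t)-B_t\delta\|\le L\eta\le\varsigma$. In variant (c) this quantity is at most $\varsigma+\eta\|B_t-\nabla^2F(x_t)\|$. For i.i.d.\ centered symmetric $d\times d$ matrices, symmetrization and the matrix Khintchine inequality give $\E\|\frac1n\sum_{i\le n}Y_i\|^2=\Oc(\log(2d)/n)\,\E\|Y_1\|^2$; see \cite{cgt} and \cite[Appendix A.1]{scrn}. As $\eta^2\le c^2\gamma$, Lemma \ref{median} also applies to $\eta B_t$ with $Y=\eta\nabla^2F(x_t)$. Since $26\varsigma\le\gamma/6$ and $24\varsigma\le\gamma/8$, all variants satisfy
\begin{equation}\label{excess}
\E(E_t-\gamma_k/6)_+\le\gamma_k4^{-r_k}/8.
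\end{equation}

\emph{Descent.} Put $\omega_t=\frac32\eta_k(E_t-\gamma_k/6)_+$, and let $\Xi$ be the sum of all $\omega_t$. By \eqref{excess},
\[
\textstyle\E\Xi\le\frac34\sum_k\epsilon_k4^{-r_k}\le\frac3{32}\epsilon_K.
\]
Let $\theta_k=\eta_k\gamma_k/4=\epsilon_k/n_k\le\Delta/2$. Lemma \ref{rec} gives
\begin{equation}\label{step}
D(x_{t+1})\le D(x_t)-\tfrac12\eta_k\|\nabla F(x_{t+1})\|+\theta_k+\omega_t.
\end{equation}
Define $\bar D_0=\Delta$ and $\bar D_{t+1}=\bar D_t-\theta_k$, so that $\bar D_t$ falls from $2\epsilon_k$ to $\epsilon_k$ during stage $k$.

On the event $\Xi\le\Delta/2$, we claim that $D(x_t)\le\bar D_t+\sum_{i<t}\omega_i$ for all $t$. Given the claim at $t$, \eqref{step} yields $D(x_{t+1})\le2\Delta$. If $D(x_{t+1})\le\epsilon_k$, the claim holds at $t+1$. Otherwise Assumption \ref{dom} gives $\|\nabla F(x_{t+1})\|\ge\gamma_k$, and \eqref{step} gives $D(x_{t+1})\le D(x_t)-\theta_k+\omega_t$. This proves the claim.

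On the event $\Xi>\Delta/2$, summing \eqref{step} gives $D(\hat x)\le2\Delta+\Xi\le5\Xi$. So $D(\hat x)\le\epsilon_K+5\Xi$ always, and $\E D(\hat x)\le2\epsilon_K\le\epsilon$. Markov's inequality for $\Xi$ also proves Remark \ref{hp}.
\end{proof}

\subsubsection{Proof of the upper bound in Theorem \ref{th1}}\label{count}
We count queries for one stage and one index $j$. In variants (a) and (b), $n=\Oc(\epsilon_k\gamma^{-2})$. There are at most $1+\ell/(S\eta)$ resets. Hence
\begin{itemize}
\item variant (a) uses $\Oc(\gamma^{-2}+\epsilon_k\gamma^{-3-1/s})$ gradients and no Hessians;
\item variant (b) uses $\Oc(\gamma^{-2}+\epsilon_k\gamma^{-3}/\lambda)$ gradients and at most $n+C\ell(\lambda+\eta)\gamma^{-2}=\Oc(\epsilon_k\gamma^{-2}+\lambda\epsilon_k\gamma^{-3})$ Hessians.
\end{itemize}
For each fixed $\beta>0$ we have $\sum_kr_k\epsilon_k^{-\beta}=\Oc(\epsilon^{-\beta})$. So, for every $\alpha\in[1,2]$, variant (a) uses
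\begin{equation}\label{costa}
\Oc(\epsilon^{-2/\alpha}+\epsilon^{1-(3+1/s)/\alpha})
\end{equation}
gradients. This settles $\alpha=2$. It also settles $N_H\le C\epsilon^{1-2/\alpha}$, since then $\epsilon^{2-6/\alpha}/N_H\ge\epsilon^{1-4/\alpha}/C$.

In the remaining case, variant (b) with $\lambda=cN_H\epsilon^{3/\alpha-1}$ uses at most $N_H$ Hessians and $\Oc(\epsilon^{-2/\alpha}+\epsilon^{2-6/\alpha}/N_H)$ gradients. The better of the two variants gives the bound. \qed

\subsection{Proofs of Section \ref{sec1}: lower bound}
In this part, constants do not depend on $\tau$, and $N=N_g+N_H$. Each instance has the form $F=aG$. The small constant $a>0$ absorbs the constants in the bounds on smoothness, noise and $D(0)$. To obtain gradient dominance for all $\tau\ge\tau_0$, it suffices to check that at every point
\begin{equation}\label{check}
G-G^*\le C\|\nabla G\|^{\alpha'}\text{ for some }\alpha'\ge\alpha,\qquad\text{or}\qquad\|\nabla G\|\ge c.
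\end{equation}

Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi=\chi_0^4$, so that
\begin{equation}\label{chi}
(\chi')^2+(\chi'')^2\le C\chi.
\end{equation}
We also use the spherical cap bound: if $u$ is uniform on the unit sphere of $\R^n$ and $\|e\|\le1$, then $\Pp(\langle u,e\rangle\ge t)\le\exp(-nt^2/2)$ for $t>0$.

\begin{lemma}[Rescaling]\label{scale}
Let $T\ge1$ and $R=C_0\sqrt T$ for a constant $C_0\ge1$, and put $\kappa(X)=\chi(\|X\|/R-1)$. Let $h(X)=\frac12\|X\|^2-\psi(X)$ be smooth, with $\|\nabla\psi\|\le R/2$ and $\|\nabla^j\psi\|\le C$ for $2\le j\le p+1$. Suppose $h-h^*\le\frac12\|\nabla h\|^2$ wherever $\|\nabla h\|<1/4$.

Let $\alpha\le1+1/s$, let $\gamma\in(0,1)$ satisfy $T\le\gamma^{\alpha-1-1/s}$, and set $\lambda=\gamma^{\alpha-1}/T$. Define
\[
G(x)=\gamma\lambda h(x/\lambda)+V(x),\qquad V(x)=(1-\kappa(x/\lambda))\,\phi(\|x\|),\qquad\phi(\rho)=\frac{\rho^{s+1}}{(1+\rho^2)^{s/2}}.
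\]
Then $F=aG$ satisfies Assumptions \ref{dom} and \ref{smooth}, and $D(x)\ge a\gamma^\alpha(h(x/\lambda)-h^*)/T$.
\end{lemma}
\begin{proof}
Note that $\gamma\le\lambda^s\le1$, and write $\rho=\|x\|$.

\emph{Smoothness.} For $2\le j\le p+1$, the $j$th derivative of the first term of $G$ has norm at most $C\lambda^{s+1-j}$. This is bounded for $j\le p$. The H\"older bound follows from the case $j=p+1$ if $\nu=1$, and by interpolating between $j=p$ and $j=p+1$ otherwise.

Next, $\|\nabla^jV\|\le C\min\{\rho^{s+1},\rho\}\rho^{-j}$, which is bounded for $2\le j\le p$. In particular $\|\nabla^pV\|\le C\rho^\nu$ and $\|\nabla^{p+1}V\|\le C\rho^{\nu-1}$. The first of these gives the H\"older bound for pairs with $\|x-y\|\ge\|x\|/2$, and the second gives it for the other pairs.

\emph{Dominance.} A minimizer of $h$ satisfies $X=\nabla\psi(X)$, so its norm is at most $R/2$. Therefore $G^*=\gamma\lambda h^*$, which gives the bound on $D$. Since $\nabla^2h$ is bounded, we also have $h-h^*\le C(\|X\|^2+T)$.

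For $\rho\le R\lambda$ we have $V=0$ and $G-G^*\le C\gamma^\alpha$. This bounds $D(0)$. It also gives \eqref{check} when $\|\nabla h\|\ge1/4$, because $\nabla G=\gamma\nabla h$. When $\|\nabla h\|<1/4$, we have $G-G^*\le\gamma\lambda\|\nabla h\|^2\le\|\nabla G\|^\alpha$.

For $\rho\ge R\lambda$, use $\rho\phi'\ge\phi$. The radial derivative of $G$ is then at least $\gamma\rho/(2\lambda)+V/\rho$, so $G-G^*\le C\rho\|\nabla G\|$. If $\rho\le2R\lambda$, then $\|\nabla G\|\ge\gamma/2$ and $\rho\le2C_0\gamma^{\alpha-1}\le C\|\nabla G\|^{\alpha-1}$. If $\rho\ge2R\lambda$, then $\|\nabla G\|\ge c\min\{\rho,1\}^s$, and \eqref{check} holds with $\alpha'=1+1/s$.
\end{proof}

\subsubsection{Bounds that hold for every Hessian budget}
\begin{lemma}\label{floor}
For small $\epsilon$, $\tau\ge\tau_0$ and every $N_H$, we have $\Ns(\epsilon,N_H)\ge c/\epsilon$. If $\alpha\le\alpha_s$, then $\Ns(\epsilon,N_H)\ge c\epsilon^{-2/\alpha}$.
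\end{lemma}
\begin{proof}
\textbf{Case $\alpha\le1+1/s$.} Apply Lemma \ref{scale} with $d=T=1$, $C_0=2$ and $\psi_\pm(X)=\pm X$. The resulting functions satisfy $D_++D_-\ge a\gamma^\alpha$ everywhere. Their second derivatives agree, and their first derivatives differ by $2a\gamma$.

Take $f_\pm=F_\pm+a\zeta x$ with $\zeta\sim\mathcal N(0,1)$. The KL divergence between the two transcripts is at most $2N_g\gamma^2$. If $N_g\le1/(4\gamma^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. One of the two expected gaps is then at least $a\gamma^\alpha/4$. Choose $a\gamma^\alpha=8\epsilon$.

The same test with $G_\pm=\frac12(x\mp\gamma)^2$ and $a\gamma^2=8\epsilon$ proves the bound $c/\epsilon$ for all $s$ and $\alpha$.

\textbf{Case $\alpha\le4/3$.} Let $v$ be smooth and nondecreasing, with $v(\theta)=\theta$ on $[0,1]$ and $v$ constant on $[2,\infty)$. Define $V_0$ by $V_0(0)=0$ and $\nabla V_0(x)=v(\|x\|^2)x$. For small $r>0$, put $\gamma=r^{4/\alpha}\le r^3$. For a unit vector $u$, write $x=tu+w$ with $w\perp u$, and set
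\[
G(x)=V_0(x)-\gamma t-\tfrac r3\chi(\|x\|-1)t^3.
\]
The function $G$ is coercive, and its derivatives of orders $2,\dots,p+1$ are bounded. Outside the unit ball, $\|\nabla G\|\ge1/2$.

Inside the ball, $\nabla G=\|x\|^2w+(\pi(t)+t\|w\|^2)u$, where $\pi(t)=t^3-rt^2-\gamma$. Since $|t|\|w\|^2\le\frac12\|x\|^2\|w\|$, we get $|\pi(t)|\le\frac32\|\nabla G\|$. We have $\pi\le-\gamma$ on $(-\infty,r]$ and $\pi'\ge r^2$ on $[r,\infty)$. So $\pi$ has a unique zero $t_*\in(r,2r)$, and $x_*=t_*u$ is the minimizer. Bounding the Hessian on the segment from $x_*$ to $x$ gives
\[
G-G^*\le C\max\{r,\|x\|\}^2\|x-x_*\|^2.
\]
Now \eqref{check} follows in three regions.
\begin{itemize}
\item If $3r\le\|x\|\le1$, then $\|\nabla G\|\ge\|x\|^3/2$, so $G-G^*\le C\|\nabla G\|^{4/3}$.
\item If $\|x\|\le3r$ and $t\le r$, then $\|\nabla G\|\ge2\gamma/3$ and $G-G^*\le Cr^4=C\gamma^\alpha$.
\item If $\|x\|\le3r$ and $t\ge r$, then $\|x-x_*\|\le\min\{5r,C\|\nabla G\|/r^2\}$, so $G-G^*\le C\|\nabla G\|^{4/3}$.
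\end{itemize}
Moreover $G^*\le G(ru)=-r^4/12-\gamma r$. We have $G\ge-r^4/192-\gamma r/4$ if $t\le r/4$, and $G\ge0$ if $\|x\|\ge2$. In both cases $G-G^*\ge r^4/13$.

Let $\delta=\min\{r/4,1/(10N+10)\}$, and let $\xi_1,\xi_2$ be independent Bernoulli variables with means $\gamma^2$ and $\delta$. Define
\[
f=a\Big[G+\Big(1-\frac{\xi_1}{\gamma^2}\Big)\gamma t+\Big(1-\frac{\xi_2}\delta\Big)\frac r3\chi(\|x\|-1)\,\chi(|t|/\delta-1)\,t^3\Big].
\]
The second term in the bracket has gradient variance at most $1$ and zero Hessian. The gradient and Hessian of the third term are bounded by $C$. Both terms are centered, so Assumption \ref{noise} holds.

Draw $u$ uniformly, and run the algorithm on exact derivatives of $aV_0$. This run is independent of $u$. For large $d$, with probability at least $0.9$, all its queries and its output satisfy $|t|<\delta$ or $\|x\|\ge2$. If $N_g\le1/(10\gamma^2)$, then with probability at least $0.8$ every gradient query has $\xi_1=0$ and every query has $\xi_2=0$. When both events occur, the run on $f$ is the same run. Hence $\E D(\hat x)\ge ar^4/26$ for some $u$. Choosing $ar^4=52\epsilon$ gives $\gamma^{-2}=\Theta(\epsilon^{-2/\alpha})$.
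\end{proof}

\subsubsection{A chain with keys}
Write $X=(m,z)\in\R^n\times\R^n$, so that $d=2n$. Let $w_1,\dots,w_T\in\R^n$ be orthonormal and put $y_k=\langle w_k,m\rangle$. The keys $u_1,\dots,u_T\in\R^n$ are unit vectors. With $Q=5+24\|\chi'\|_\infty$, define
\[
\vartheta(t)=\int_{-\infty}^t\chi(|r|-2)\,dr,\qquad\Phi(t)=Q\int_{-\infty}^t(1-\chi(r-1))\chi(r-Q)\,dr,\qquad\Psi(t)=1-\chi(t-3).
\]
Then $0\le\vartheta\le6$, and $\vartheta'=1$ on $[-2,2]$. The function $\Phi$ is bounded, vanishes on $(-\infty,1]$, has slope $Q$ on $[2,Q]$, and is concave on $[2,\infty)$. Reading $\Psi(y_0)$ as $1$, set
\begin{align*}
\Gamma_k&=\textstyle\chi\big(\sum_{i<k}\chi(y_i-3)\big),\\
J_k&=\Gamma_k\,\chi(y_k-2)\big[\vartheta(\langle u_k,z\rangle)+3\chi(4\|z-u_k\|-1)\,\vartheta(y_k)\big],\\
A_k&=\textstyle\sum_{j\le k}\big(\Psi(y_{j-1})\Phi(y_j)+J_j\big),\qquad h=\frac12\|X\|^2-\kappa A_T.
\end{align*}
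The first term in the bracket of $J_k$ pulls $z$ towards $u_k$. Once $z$ is there, the second term raises $y_k$. The term with $\Phi$ then carries $y_k$ past $4$, which exposes the next key.

\begin{lemma}\label{chain}
For a suitable constant $C_0$, the function $h$ satisfies the hypotheses of Lemma \ref{scale}. If $0\le M\le T$, and either $\|X\|\ge2R$ or $y_j<1$ for all $j>M$, then $h(X)-h^*\ge T-M-24$.
\end{lemma}
\begin{proof}
\emph{Derivatives.} Let $\Sigma=\sum_{i<k}\chi(y_i-3)$. Where $\Sigma\ge1$, all derivatives of $\Gamma_k$ vanish. Elsewhere, \eqref{chi} gives $\|\nabla\Sigma\|^2+\|\nabla^2\Sigma\|_F^2\le C$. The higher derivatives of $\Sigma$ are diagonal in the $y_i$, with bounded entries. Thus $\Gamma_k$ and $J_k$ have bounded derivatives of each fixed order, and
\begin{equation}\label{frob}
\|\nabla^2\Gamma_k\|_F\le C.
\end{equation}
At any point, every $J_j$ vanishes with all its derivatives, except possibly for the first $j$ with $y_j<3$. So $0\le\sum_jJ_j\le24$, and this sum has bounded derivatives.

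Each remaining summand of $A_T$ involves at most two adjacent coordinates. Hence $0\le A_T\le CT$, $\|\nabla A_T\|\le C\sqrt T$, and $\|\nabla^jA_T\|\le C$ for $2\le j\le p+1$. Since $\|\nabla^j\kappa\|\le CT^{-j/2}$, the same bounds hold for $\psi=\kappa A_T$, with constants independent of $C_0\ge1$. Choose $C_0$ so that $\|\nabla\psi\|\le R/2$.

\emph{Points with small gradient.} Suppose $\|\nabla h(X)\|<1/4$. Then $\|X\|<R$, so $\kappa=1$ nearby. We show that all $y_k\ge4$. If not, take the first $k$ with $y_k<4$. Then $\Gamma_k=\Psi(y_{k-1})=1$. The summands of $A_T$ with index above $k$ are nondecreasing in $y_k$, so
\[
\partial_{y_k}h\le y_k-\Phi'(y_k)-\partial_{y_k}J_k.
\]
If $2\le y_k<4$, the right side is at most $4-Q+24\|\chi'\|_\infty=-1$, a contradiction. So $y_k<2$, and only $J_k$ contributes to the $z$-gradient of $A_T$:
\[
\nabla_zh=z-\vartheta'(\langle u_k,z\rangle)u_k+\mu(z-u_k),
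\]
where $\mu\ge0$, and $\mu=0$ if $\|z-u_k\|\ge1/2$. If $|\langle u_k,z\rangle|>2$, this vector has norm at least $1$, which is impossible. Hence it equals $(1+\mu)(z-u_k)$, which forces $\|z-u_k\|<1/4$. But then $\partial_{y_k}h\le y_k-3\vartheta'(y_k)\le-1$, again a contradiction.

Thus $X$ lies in the convex set where all $y_k\ge4$. At $X$, the value and gradient of $h$ agree with those of $\frac12\|X\|^2-\sum_k\Phi(y_k)$. The latter function is $1$-strongly convex on that set, with critical point $(Q\sum_kw_k,0)$. These statements apply in particular to a minimizer of $h$. Therefore $h(X)-h^*\le\frac12\|\nabla h(X)\|^2$ and $h^*=-T\Lambda$, where
\[
\Lambda=\Phi(Q)-Q^2/2=\Phi(2)+Q^2/2-2Q\ge\Phi(2)+1.
\]

\emph{Gap.} The last inequality and concavity on $[2,\infty)$ give $\Lambda=\max_t(\Phi(t)-t^2/2)$. If $y_j<1$ for all $j>M$, it follows that $h\ge-M\Lambda-24$. If $\|X\|\ge2R$, then $h\ge0$. The claim follows because $\Lambda\ge1$.
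\end{proof}

\begin{lemma}\label{info}
There is a constant $c_1>0$ with the following property. Let $\gamma\in(0,1)$, let $T$ be an integer with $100\le T\le\gamma^{\alpha-1-1/s}$, and let $\lambda=\gamma^{\alpha-1}/T$. Suppose an algorithm with finite budgets either has $N_g\gamma^2+N_H\gamma^2/\lambda^2\le c_1T$ or uses at most $T/2$ rounds. Then $\E D(\hat x)\ge a\gamma^\alpha/8$ on some problem satisfying Assumptions \ref{dom}--\ref{smooth}.
\end{lemma}
\begin{proof}
Take $n=\lceil CT\log((N+2)T)\rceil$ with $C$ large. Let $F$ be given by Lemmas \ref{scale} and \ref{chain}, and define
\[
f(x,\xi)=F(x)+a\langle\zeta,x\rangle+\tfrac a2\chi(\|x\|-2C_0)\langle x,Wx\rangle,\qquad W=\frac{Z+Z^\top}{2\sqrt d}+\zeta_0I.
\]
Here $\zeta\sim\mathcal N(0,I/d)$, the scalar $\zeta_0$ and the entries of $Z$ are standard normal, and all are independent. Since $\E\|W\|^2\le C$, Assumption \ref{noise} holds. Draw the frame $(w_k)$ and the keys $(u_k)$ uniformly and independently. They affect $F$ only on the ball $\|x\|<2R\lambda\le2C_0$, where the cutoff in the noise equals $1$. We describe queries in the variable $X=x/\lambda$.

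\emph{Step 1: a surrogate run.} The surrogate run starts in phase $1$. In phase $k\le T$, call a query a \emph{hit} if $\|z-u_k\|<1/2$.
\begin{itemize}
\item A query that is not a hit is answered with $A_T$ replaced by $A_{k-1}+\Gamma_k\vartheta(\langle u_k,z\rangle)$.
\item A hit is answered with $A_T$ replaced by $A_k$, and phase $k+1$ then begins.
\end{itemize}
Phase $T+1$ uses $A_T$. Let $M$ be the number of hits. Call a query in phase $k$ \emph{good} if $\|X\|\ge2R$ or $y_j<1$ for all $j\ge k$. By the definition of $A_T$, a good query receives the true answer. We treat the output as one more point, chosen in phase $M+1$.

Up to and including the choice of the hit in phase $j$, the surrogate run does not use $w_j,\dots,w_T$. Given $w_1,\dots,w_{j-1}$, the vector $w_j$ is uniform on the unit sphere of a space of dimension at least $n/2$. By the cap bound, all queries and the output are good, except with probability at most $(N+1)T\exp(-n/(16R^2))\le1/10$.

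If they are all good, the surrogate and true runs coincide. If also $M\le T/2$, Lemmas \ref{scale} and \ref{chain} give $D(\hat x)\ge a\gamma^\alpha/4$. It therefore suffices to prove $\Pp(M>T/2)\le1/5$ for the surrogate run.

\emph{Step 2: the cost of one key.} Charge $\gamma^2$ for a gradient and $\gamma^2/\lambda^2$ for a Hessian, and let $c_0$ be a small constant. Condition on the frame, the earlier keys, the algorithm's random seed, and the transcript at the start of phase $k$. The key $u_k$ is still uniform.

Continue the algorithm until it stops or its next query would raise the additional cost above $c_0$. Let $\Pp_1$ be the joint law of $u_k$ and this continuation when every answer uses $A_{k-1}+\Gamma_k\vartheta(\langle u_k,z\rangle)$. Let $\Pp_0$ be the law when every answer uses $A_{k-1}$. Let $\mathcal E$ be the event that some query of the continuation is a hit. Then $\Pp_1(\mathcal E)$ is the probability that phase $k$ is completed at cost at most $c_0$.

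Under $\Pp_0$ the queries are independent of $u_k$. A hit requires $\langle u_k,z/\|z\|\rangle\ge1/2$, so $\Pp_0(\mathcal E)\le Ne^{-n/8}\le e^{-n/16}$.

The two objectives differ by $a\gamma\lambda\,g(x/\lambda)$, where $g=\kappa\Gamma_k\vartheta(\langle u_k,z\rangle)$. We have $\|\nabla g\|\le C$. So, because of $\zeta$, one gradient answer contributes at most $Cn\gamma^2$ to the KL divergence.

The matrix $\nabla^2\kappa$ is a multiple of $I$ plus a matrix of rank at most one. With \eqref{frob} and the product rule, this gives $\nabla^2g=\theta I+P$ with $|\theta|+\|P\|_F\le C$. The variable $\zeta_0$ masks $\theta I$, and $Z$ masks $P$. So one Hessian answer contributes at most $(\gamma/\lambda)^2(\theta^2+d\|P\|_F^2)/2\le Cn\gamma^2/\lambda^2$.

The chain rule for KL divergence and data processing now give
\[
\Pp_1(\mathcal E)\,n/16-\log2\le\mathrm{KL}(\Pp_1\|\Pp_0)\le Cnc_0.
\]
Hence $\Pp_1(\mathcal E)\le1/20$ for small $c_0$ and large $n$.

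\emph{Step 3: counting phases.} Put $c_1=c_0/20$. Under the budget hypothesis, at most $T/20$ phases cost more than $c_0$. By Step 2, the expected number of other completed phases is at most $T/20$. So $\E M\le T/10$, and Markov's inequality gives $\Pp(M>T/2)\le1/5$.

Now assume the hypothesis on rounds, and order the queries within each round arbitrarily. The queries of the round in which phase $k-1$ ends are independent of $u_k$. So, except with probability $TNe^{-n/8}\le1/5$, no round contains two hits. Then $M\le T/2$.
\end{proof}

\subsubsection{Proof of the lower bound in Theorem \ref{th1}}
Lemma \ref{floor} gives the term $\epsilon^{-2/\alpha}$. For the other term, choose $\gamma$ with $a\gamma^\alpha=16\epsilon$ and put
\[
T_0=\min\Big\{\gamma^{\alpha-1-1/s},\ \frac{c_1\gamma^{2\alpha-4}}{2N_H}\Big\}.
\]
The minimum in the theorem is $\Theta(T_0\gamma^{-2})$. If $T_0<100$, it is $\Oc(\epsilon^{-2/\alpha})$ and we are done. Otherwise take $T=\lfloor T_0\rfloor$. Then $N_H\gamma^2/\lambda^2=N_H\gamma^{4-2\alpha}T^2\le c_1T/2$. By Lemma \ref{info}, accuracy $\epsilon$ requires $N_g>c_1T/(2\gamma^2)$. \qed

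\subsection{Proofs of Section \ref{sec2}}
\begin{proof}[Proof of Lemma \ref{rigid}]
Let $\mathcal X$ be the set of minimizers, $q=\alpha/(\alpha-1)$ and $\beta=1+\min\{s,3\}$. The hypothesis gives $2\le q<\beta\le4$.

\emph{Growth.} We use the classical argument of \L ojasiewicz. Along the flow $\dot x=-\nabla F(x)$ in $\{0<D\le2\Delta\}$, we have $\frac d{dt}D^{1/q}\le-\|\dot x\|/(q\tau^{1/\alpha})$. The flow thus has finite length. Its limit is a critical point in the sublevel set, hence a minimizer. So
\begin{equation}\label{growth}
\dist(x,\mathcal X)\le q\tau^{1/\alpha}D(x)^{1/q}\qquad\text{whenever }D(x)\le2\Delta.
\end{equation}

Fix $y\in\mathcal X$ and put $H=\nabla^2F(y)\succeq0$. Taylor's theorem gives $|D(y+w)-\frac12\langle w,Hw\rangle-P(w)|\le L\|w\|^\beta$, where $P$ is a cubic form and $P=0$ if $s\le2$. Adding $D(y-w)\ge0$ cancels $P$, so
\begin{equation}\label{even}
D(y+w)\le\langle w,Hw\rangle+2L\|w\|^\beta.
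\end{equation}
If $y+w\in\mathcal X$, then $D(y+2w)-8D(y+w)\ge0$. Here too $P$ cancels, and
\begin{equation}\label{chord}
\langle w,Hw\rangle\le12L\|w\|^\beta.
\end{equation}
Since $\beta>q$, \eqref{growth} and \eqref{even} provide a constant $r_0\in(0,1]$ such that
\begin{equation}\label{near}
\|w\|\le r_0\ \text{ and }\ \langle w,Hw\rangle\le300L\|w\|^\beta\quad\Longrightarrow\quad\dist(y+w,\mathcal X)\le\|w\|/2.
\end{equation}

\emph{Spectral gap.} We claim that $H$ has no eigenvalue in $(0,\mu_0]$, where $\mu_0=300Lr_0^{\beta-2}$. Such an eigenvalue equals $300Lr^{\beta-2}$ for some $r\in(0,r_0]$. Let $u$ be a unit eigenvector for it. By \eqref{near} there is $y+w\in\mathcal X$ with $\|w-ru\|\le r/2$. Then $\langle u,w\rangle\ge r/2$, so $\langle w,Hw\rangle\ge75Lr^\beta$. But \eqref{chord} gives $\langle w,Hw\rangle\le12(3/2)^4Lr^\beta<61Lr^\beta$. This proves the claim.

\emph{Conclusion.} Let $D(x)\le2\Delta$, and let $y$ be a nearest minimizer. Put $w=x-y$ and $r=\|w\|$. Suppose first that $r\le r_0$, and split $w=w_0+w_1$ with $w_0\in\ker H$ and $w_1\perp\ker H$. Applying \eqref{near} to $w_0$ gives $r=\dist(x,\mathcal X)\le\|w_1\|+r/2$. Hence $\|Hw\|\ge\mu_0r/2$.

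We also have $\|\nabla F(x)-Hw\|\le Lr^{\min\{s,2\}}$, with $s>1$. So there is a constant $r_1\le r_0$ such that $\|\nabla F(x)\|\ge\|Hw\|/2$ when $r\le r_1$. In that case \eqref{even} yields
\[
D(x)\le r\|Hw\|+2Lr^2\le C\|\nabla F(x)\|^2.
\]
If $r>r_1$, then \eqref{growth} and Assumption \ref{dom} give $\|\nabla F(x)\|\ge c$. Thus $D(x)\le2\Delta\le C\|\nabla F(x)\|^2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th2}}
By Lemma \ref{rigid}, we may run variant (a) with $(\alpha,\tau)$ replaced by $(2,\tau')$. By Lemma \ref{correct} and \eqref{costa}, it reaches accuracy $\epsilon$ with $\Oc(1/\epsilon)$ gradients and no Hessians. Lemma \ref{floor} gives the lower bound. \qed

\subsection{Proofs of Section \ref{sec3}}
\begin{proof}[Proof of Theorem \ref{th3}]
\textbf{Part (i):} Lemma \ref{correct} gives the accuracy. For $\alpha\le3/2$, variant (c) has $n_k=\Oc(\epsilon_k\gamma_k^{-3/2})=\Oc(\epsilon_k^{1-3/(2\alpha)})$. Summing over $k$ gives the number of iterations.

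The gradient count is that of variant (b). Since $\eta_k\le c\sqrt{\gamma_k}$, the number of Hessians for one stage and one index $j$ is
\[
n_kb_k+n_k\lceil C\log(2d)/\gamma_k\rceil=\Oc\big(\lambda\epsilon_k\gamma_k^{-3}+\epsilon_k\gamma_k^{-5/2}\log(2d)\big).
\]
Sum as in Section \ref{count} and take $\lambda=cN_H\epsilon^{3/\alpha-1}$.

\textbf{Part (ii):} Apply Lemma \ref{info} with $a\gamma^\alpha=16\epsilon$ and $T=\lfloor\gamma^{\alpha-1-1/s}\rfloor$, which is at least $100$ for small $\epsilon$.
\end{proof}

\end{document}
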